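\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic}

\newcommand{\Mcal}{\mathcal M}
\newcommand{\Xcal}{\mathcal X}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Tcal}{\mathcal T}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ms}{M^\star}
\newcommand{\Cb}{C_{\mathrm b}}
\newcommand{\bp}{\noindent\textbf{Proof.}\ }
\newcommand{\ep}{\hfill$\Box$\medskip}
\newcommand{\step}[1]{\paragraph{\underline{Step #1.}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{The Price of Bandit Feedback in Spectrum Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A controller that assigns channels to interfering links may observe the throughput of each link, or only the total. We ask by what factor the second kind of feedback can multiply the optimal regret of a given stochastic instance, and how this factor depends on the conflict graph. Suppose that at most $m$ links can be active at once, that success probabilities are bounded away from $0$ and $1$, and that the smallest gap is small. Under full interference, the factor lies between $m/2$ and $O(m\log m)$. For every conflict graph it is $O(m^{3/2})$. With more channels than links, this larger order is attained by almost every graph, and even by the complete graph minus a perfect matching. For interference that is not pairwise, the worst case is $\Theta(m^2)$. The full interference bound rests on a new cycle decomposition of circulations. The same tool shows that every doubly stochastic matrix has a Birkhoff decomposition whose variance is large in all directions simultaneously.
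\end{abstract}

\section{Introduction}

A wireless network that shares many channels has to learn which channel suits which link. The learning is driven by measurements, and collecting them takes signalling. Reporting the outcome of every transmission is more demanding than maintaining a single counter of delivered packets. A designer who chooses between the two needs to know how much throughput the counter loses.

Lelarge, Proutiere and Talebi \cite{lpt} model this learning task as a linear bandit problem over the partial colourings of a conflict graph. For mean radio conditions $\theta$, they prove a regret lower bound $C(\theta)\log T$ for per-link (\emph{semi-bandit}) feedback, and a bound $C_2(\theta)\log T$ for aggregate (\emph{bandit}) feedback. Both constants are values of implicit optimization problems. The authors remark that comparing them could reveal the cost of aggregation, but do not make the comparison.

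In this paper, we ask \emph{which interference patterns make aggregation expensive}. A sum over $m$ links has $m$ times the variance of one link, so a loss of order $m$ is to be expected. The issue is whether there is a further loss from not knowing which link contributed what. We call the largest instance-wise ratio of the two optimal regrets the \emph{price} of bandit feedback. Our contributions are as follows.
\begin{itemize}
\item For the price of bandit feedback:\\
(a) Under full interference it is $m$, up to a factor $O(\log m)$ (Theorem \ref{thm:full}).\\
(b) On every conflict graph it is $O(m^{3/2})$ (Theorem \ref{thm:graph}). With enough channels, this is tight for stars, for the complete graph minus a perfect matching, and for almost all graphs (Corollary \ref{cor:graphs}).\\
(c) For constraints that are not pairwise, the worst case is $\Theta(m^2)$ (Theorem \ref{thm:hyper}).
\item For the sampling of matchings: we extend Hoeffding's variance formula for uniform permutations to a lower bound for arbitrary prescribed marginals, at a polylogarithmic loss (Theorems \ref{thm:cycle} and \ref{thm:bvn}).
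\end{itemize}

{\bf Related work.} The price of bandit information is usually measured between minimax regrets \cite{dani}. In adversarial combinatorial problems, bandit and semi-bandit feedback differ by a factor $m$, up to logarithms \cite{abl,chk}. Such results do not compare the two kinds of feedback on the same instance.

Instance-wise constants go back to Graves and Lai \cite{gl}. They are studied for semi-bandits in \cite{ctpl,ccg} and for linear bandits in \cite{ls}, and they are attainable under regularity conditions \cite{gl,ossb}. To our knowledge, their ratio has not been studied. The generic bound on the linear bandit constant, dimension over smallest gap \cite{lee}, gives a price $O(mnc)$ for $n$ links and $c$ channels. Under full interference with $c=n$ this is $O(n^3)$, where we obtain $O(n\log n)$. Wagenmaker, Katz-Samuels and Jamieson \cite{wkj} treat both kinds of feedback through experimental design. They show that informative sub-optimal actions can beat optimism by the square root of the dimension in a semi-bandit, and our lower bound for graphs uses this mechanism.

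For paths in acyclic graphs, Maiti et al.\ \cite{maiti} use Markovian sampling to obtain low-variance estimates from aggregate feedback. Ito et al.\ \cite{ito} deduce regret bounds in terms of per-edge gaps. Exchanges between matchings are cycles in a general digraph, where a Markovian walk may revisit a vertex and then fails to be an action. We deal with this by eliminating vertices in random order, an idea borrowed from Laplacian solvers \cite{ks,eulerian}.

\section{Models and Objectives}

\subsection{Network and interference model}

We use the model of \cite{lpt}. There are $n$ links, $c$ channels, and a conflict graph $G$ on the links. Two distinct pairs in $\Xcal=[n]\times[c]$ \emph{conflict} if they have the same link, or if they have the same channel and adjacent links. An \emph{allocation} is a conflict-free subset of $\Xcal$, which we identify with its indicator vector. Let $\Mcal$ be the set of allocations, and let $m=\max_{M\in\Mcal}|M|$. Under \emph{full interference}, $G$ is complete and $m=\min(n,c)$. We write $\bullet$ for the inner product, and $f(A)=\sum_{e\in A}f_e$.

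\subsection{Fading and feedback}

In each slot, every pair $e$ of the selected allocation earns an independent Bernoulli reward of mean $\theta_e$. Semi-bandit feedback reveals these rewards, and bandit feedback reveals their sum.

Fix $0<\delta\le1/4$. Let $\Theta_\delta$ be the set of $\theta\in[\delta,1-\delta]^{\Xcal}$ with a unique optimal allocation $\Ms$. The \emph{gap} of $M$ is $\Delta^M=\theta\bullet(\Ms-M)$, and $\Delta_{\min}$ is the smallest positive gap. The regret $R^\pi(T)$ is the expected sum of the gaps of the first $T$ allocations selected by policy $\pi$. A policy is \emph{uniformly good} if its regret is $o(T^a)$ for all $a>0$ and all parameters in $[0,1]^{\Xcal}$.

\subsection{Regret constants and objectives}

A \emph{design} is a vector $x\ge0$ indexed by the allocations other than $\Ms$. Its \emph{cost} is $\sum_Qx_Q\Delta^Q$. Let
$$
B_M(\theta)=\{\lambda\in[0,1]^{\Xcal}:\ \lambda=\theta\text{ on }\Ms,\ \lambda\bullet M>\lambda\bullet\Ms\},\qquad B(\theta)=\bigcup_MB_M(\theta).
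$$
Let $\kl^Q(\theta,\lambda)=\sum_{e\in Q}\kl(\theta_e,\lambda_e)$, and let $\kl_2^Q(\theta,\lambda)$ be the divergence between the laws of the total reward of $Q$. The semi-bandit constant $C(\theta)$ is the infimum of the costs of designs such that
\begin{equation}\label{eq:gl}
\sum_Qx_Q\kl^Q(\theta,\lambda)\ge1\qquad\forall\lambda\in B(\theta).
\end{equation}
The constant $C_2(\theta)$ is defined in the same way from $\kl_2^Q$.

We do not assume that $C_2(\theta)$ is attainable. Instead, let $\Cb(\theta)$ be the infimum of $\limsup_TR^\pi(T)/\log T$ over uniformly good policies with bandit feedback. Data processing and \cite[Section 4.2]{lpt} give $C\le C_2\le\Cb$. The \emph{price of bandit feedback} is
$$
\rho(\Mcal)=\lim_{\eta\downarrow0}\ \sup\Big\{\frac{\Cb(\theta)}{C(\theta)}:\ \theta\in\Theta_\delta,\ \Delta_{\min}\le\eta\Big\}.
$$
By Lemma \ref{lem:semi} below, $C(\theta)\to\infty$ uniformly as $\Delta_{\min}\to0$. The limit therefore discards additive terms that do not depend on $\theta$. Throughout, $K$ denotes an absolute constant and logarithms are natural.

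\section{Stochastic Bandit Problem}

This section states our bounds on the price, and then the policy that achieves all the upper bounds. The theorems and lemmas are proved in the appendices.

\subsection{Full interference}

\begin{theorem}\label{thm:full}
Let $G$ be complete and $m=\min(n,c)\ge2$. For all $\theta\in\Theta_\delta$,
$$
\Cb(\theta)\le K\delta^{-2}\,m\log m\,\big(C(\theta)+nc\big).
$$
Moreover, $m/2\le\rho(\Mcal)\le K\delta^{-2}m\log m$.
\end{theorem}

Thus, up to a logarithm, aggregation costs only the extra variance. This holds even on instances where a semi-bandit policy learns about many competing matchings at once from a single sub-optimal one.

\subsection{General interference graphs}

\begin{theorem}\label{thm:graph}
For every conflict graph, every $c$ and all $\theta\in\Theta_\delta$,
$$
\Cb(\theta)\le K\delta^{-3}\,m^{3/2}\big(C(\theta)+n(c+m)\big).
$$
In particular, $\rho(\Mcal)\le K\delta^{-3}m^{3/2}$.
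\end{theorem}

The additional factor $\sqrt m$ can arise when a link that changes channel displaces two others. Call a rooted tree contained in $G$ a \emph{displacement tree} if the children of each vertex are pairwise non-adjacent in $G$. The tree need not be induced or spanning. Its \emph{leaves} are the vertices without children. In a complete graph, every displacement tree is a path.

\begin{theorem}\label{thm:tree}
Let $c>n$. If $G$ has a displacement tree with $t\ge2$ vertices and $\ell$ leaves, then $\rho(\Mcal)\ge n\ell/\sqrt t$.
\end{theorem}

\begin{corollary}\label{cor:graphs}
Let $c>n\ge4$, so that $m=n$. Then $\frac14n^{3/2}\le\rho(\Mcal)\le K\delta^{-3}n^{3/2}$ in each of the following cases:
\begin{itemize}
\item[(a)] $G$ is a star;
\item[(b)] $G$ is connected and triangle-free, with minimum degree at least $3$;
\item[(c)] the minimum degree of $G$ exceeds its clique number by at least $n/4$.
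\end{itemize}
\end{corollary}

\bp
In case (a), take $t=n$ and $\ell=n-1$. In case (b), every rooted subtree is a displacement tree, and a connected graph of minimum degree at least $3$ has a spanning tree with at least $n/4$ leaves \cite{kw}. Root this tree at an inner vertex.

In case (c), grow a tree from any root. While the tree has at most $n/4$ vertices, each leaf has more neighbours outside the tree than the clique number. Two of these are non-adjacent, and we attach them as children. We end with $t>n/4$ and $\ell=(t+1)/2$.
\ep

Case (c) includes the complete graph minus a perfect matching, for even $n\ge8$. Removing one conflict per link thus raises the exponent of the price from $1$ to $3/2$. It also includes almost all graphs, whose minimum degree is $(1/2-o(1))n$ and whose clique number is $O(\log n)$. The proofs show that Theorems \ref{thm:full}--\ref{thm:tree} remain true with $C_2$ in place of $\Cb$.

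\subsection{Cumulative interference}

When interference accumulates, a set of transmissions can be infeasible although every two of them are compatible. The definitions of Section 2 apply to any family $\Mcal$ of subsets of $\Xcal$ that contains the singletons and is closed under taking subsets.

\begin{theorem}\label{thm:hyper}
Every such family has $\rho(\Mcal)\le K\delta^{-2}m^2$. For every $m\ge2$, some such family has $\rho(\Mcal)\ge m(m-1)/4$.
\end{theorem}

The new difficulty is that the total reward of $\Ms$ identifies its parameters only up to a permutation. For conflict graphs, a Hall-type inequality (Appendix \ref{app:graph}, Step 3) keeps the cost of resolving this ambiguity within the bound $m^{3/2}$.

\subsection{Bandit feedback: \textsc{Verify} Algorithm}

The upper bounds pass through two quadratic design problems. For a design $x$, let $z_e=\sum_Qx_QQ_e$. We call $x$ a \emph{semi-bandit design} if
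\begin{equation}\label{eq:S}
\sum_{e\in M\setminus\Ms}\frac1{z_e}\le(\Delta^M)^2\qquad\forall M\in\Mcal.
\end{equation}
For a design $y$ and $u\in\RR^{\Xcal}$, let $\|u\|_y^2=\sum_Qy_Q\big(u\bullet(Q-\Ms)\big)^2$. We call $y$ a \emph{bandit design} if
\begin{equation}\label{eq:B}
|u\bullet(M-\Ms)|\le\Delta^M\|u\|_y\qquad\forall M\in\Mcal,\ u\in\RR^{\Xcal}.
\end{equation}
Let $V(\theta)$ be the least cost of a bandit design. Up to normalization, (\ref{eq:S}) and (\ref{eq:B}) are the Gaussian Graves--Lai constraints of \cite{ccg} and \cite{ls}.

\begin{lemma}\label{lem:semi}
For $\theta\in\Theta_\delta$, there is a semi-bandit design of cost
$$
S\le4\delta^{-2}\big(C(\theta)+n(c+m)+1\big).
$$
If $\Delta_{\min}<\delta$, every semi-bandit design has cost at least $1/\Delta_{\min}$.
\end{lemma}

Algorithm \ref{alg} turns bandit designs into a policy. It adapts the scheme of \cite{ls}, and it does not know $\theta$ or $\delta$.

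\begin{algorithm}[htb]
\caption{\textsc{Verify}}\label{alg}
\begin{algorithmic}
\FOR{$k\ge1$, with $L=2^k$}
\STATE 1. Play each allocation $k$ times. From these plays, find an empirically best allocation $\hat M$. For $M\ne\hat M$, let $\hat\Delta^M$ be the larger of $1/k$ and the empirical gap of $M$.
\STATE 2. Compute a bandit design $y$ of least cost, with $(\hat M,\hat\Delta)$ in place of $(\Ms,\Delta)$.
\STATE 3. For each $Q$ with $y_Q>0$, play both $\hat M$ and $Q$ afresh $\lceil4mLy_Q\rceil$ times. Let $D_Q$ be the average reward of $\hat M$ minus that of $Q$ in these plays.
\STATE 4. For each $M\neq\hat M$, write $M-\hat M=\sum_Q\alpha_Q\sqrt{y_Q}\,(Q-\hat M)$ with $\|\alpha\|_2$ minimal. Set $\tilde\Delta^M=\sum_Q\alpha_Q\sqrt{y_Q}\,D_Q$.
\STATE 5. If $\tilde\Delta^M\ge\hat\Delta^M/2$ for all $M\ne\hat M$, play $\hat M$ for $\lceil e^L\rceil$ slots. Otherwise, run a new copy of UCB1 \cite{auer} on $\Mcal$ for $\lceil e^L\rceil$ slots, with rewards divided by $m$.
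\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:policy}
\textsc{Verify} is uniformly good. For every $\theta$ with a unique optimum,
$$
\limsup_{T\to\infty}\frac{R^{\textsc{Verify}}(T)}{\log T}\le16\,m\,V(\theta).
$$
\end{lemma}

It remains to convert a semi-bandit design into a bandit design of comparable cost. Under full interference, the idea is to keep the marginals $z$, which determine the cost, and to change the matchings that realize them.

\section{Informative Decompositions}

\subsection{Circulations}

Consider a digraph on $N\ge2$ vertices, without loops but possibly with parallel arcs. Arc $e$ goes from $e^-$ to $e^+$. A \emph{circulation} is a non-negative weighting of the arcs with equal inflow and outflow at each vertex. A \emph{packing} is a union of vertex-disjoint directed cycles. For a circulation $z$ and a real function $f$ on the arcs, define
$$
\Ecal_z(f)=\min_{a\in\RR^N}\sum_ez_e\,(f_e+a_{e^-}-a_{e^+})^2.
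$$
Sums along cycles cannot detect the potential $a$. The next theorem says that a single decomposition of $z$ detects everything else.

\begin{theorem}\label{thm:cycle}
For every circulation $z$, there are weights $w_P\ge0$ on the packings such that $\sum_Pw_P\one_P=z$ and, for all $f$,
$$
\Ecal_z(f)\le4\log N\,\sum_Pw_P\,f(P)^2.
$$
\end{theorem}

\bp
Delete the arcs of weight zero. We construct a random decomposition that does not depend on $f$. For the analysis, fix $f$, write $\Ecal=\Ecal_z(f)$, and let $s_e=f_e+a_{e^-}-a_{e^+}$ for a minimizing $a$. The first-order conditions say that $h=(z_es_e)_e$ has equal inflow and outflow at each vertex. Hence
\begin{equation}\label{eq:fh}
f\bullet h=\sum_ez_es_e^2=\Ecal.
\end{equation}

We eliminate the vertices one at a time, and maintain two finite lists. The list $\Gamma$ consists of simple directed paths, each joining two distinct vertices that have not been eliminated. The list $\mathcal O$ consists of packings. Each item $\gamma$ of either list carries a weight $z_\gamma>0$ and a score $s_\gamma\in\RR$. Only the scores depend on $f$. The invariants are:
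\begin{itemize}
\item[(i)] At each vertex, the paths of $\Gamma$ that end there and those that start there have the same total of $z_\gamma$, and the same total of $z_\gamma s_\gamma$.
\item[(ii)] Summing over both lists, $\sum z_\gamma\one_\gamma=z$ and $\sum z_\gamma s_\gamma\one_\gamma=h$.
\item[(iii)] $\sum_{\gamma\in\Gamma}z_\gamma s_\gamma^2\le\Ecal$.
\end{itemize}
Initially, $\Gamma$ is the list of arcs and $\mathcal O$ is empty.

\emph{Eliminating a vertex $v$.} Let $\alpha$ range over the paths of $\Gamma$ that end at $v$, and $\beta$ over those that start at $v$. If there are none, there is nothing to do. By (i), the two groups have the same total weight $Z$ and the same weighted mean score $\bar s$. Replace them by all the concatenations $\omega=\alpha\beta$, with $\one_\omega=\one_\alpha+\one_\beta$ and
$$
z_\omega=z_\alpha z_\beta/Z,\qquad s_\omega=s_\alpha+s_\beta-\bar s.
$$
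For fixed $\alpha$, we have $\sum_\beta z_\omega=z_\alpha$ and $\sum_\beta z_\omega s_\omega=z_\alpha s_\alpha$, and symmetrically for fixed $\beta$. So the identities in (i) and (ii) are preserved. Also,
\begin{equation}\label{eq:contract}
\sum_\omega z_\omega s_\omega^2=\sum_\alpha z_\alpha s_\alpha^2+\sum_\beta z_\beta s_\beta^2-Z\bar s^2,
\end{equation}
so the sum in (iii) does not increase.

The walk $\omega$ may fail to be simple. If its endpoints differ, choose by a fixed rule a simple path $\gamma$ with the same endpoints among its arcs. If they coincide, let $\gamma$ be empty. Then $\one_\omega-\one_\gamma$ is an integer circulation. Its outflow at each vertex is at most $2$, because $\alpha$ and $\beta$ are simple. Add loops to make all in- and out-degrees equal to $2$. By K\"onig's theorem, the result splits into two permutations. Deleting the loops gives
$$
\one_\omega=\one_\gamma+\one_{P_1}+\one_{P_2}
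$$
for two packings $P_1$ and $P_2$, possibly empty. Replace $\omega$ by $\gamma$ in $\Gamma$, and put $P_1$ and $P_2$ in $\mathcal O$. Give each of the three the weight $z_\omega$ and the score $s_\omega$, and discard empty items. A closed walk contributes equally to both sides of (i), so all three invariants still hold.

\emph{The order of elimination.} When $k\ge2$ vertices remain, choose $v$ uniformly among them. Each path of $\Gamma$ has $v$ as an endpoint with probability $2/k$. By (iii), the conditional expectation of (\ref{eq:contract}) is at most $2\Ecal/k$. Each walk produces at most two packings. When one vertex remains, $\Gamma$ is empty and
$$
\EE\sum_{P\in\mathcal O}z_Ps_P^2\le\sum_{k=2}^N\frac{4\Ecal}k\le4\Ecal\log N.
$$
Let $w_P$ be the expected total weight of the copies of $P$ in $\mathcal O$. By (ii), $\sum_Pw_P\one_P=z$. By (\ref{eq:fh}), (ii) and the Cauchy--Schwarz inequality,
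$$
\Ecal=\EE\sum_{P\in\mathcal O}z_Ps_Pf(P)\le\big(4\Ecal\log N\big)^{1/2}\Big(\sum_Pw_Pf(P)^2\Big)^{1/2}.
$$
This proves the theorem.
\ep

\subsection{Doubly stochastic matrices}

The \textsc{ColorBand-2} algorithm of \cite{lpt} prescribes the marginals of a random matching, and leaves its law unspecified. Under bandit feedback, this choice matters. The uniform laws on all permutations and on the $n$ cyclic shifts have the same marginals, but their covariances have ranks $(n-1)^2$ and $n-1$. Theorem \ref{thm:cycle} implies that a good choice always exists.

\begin{theorem}\label{thm:bvn}
For every doubly stochastic $n\times n$ matrix $Z$, $n\ge2$, there is a random permutation matrix $M$ with $\EE M=Z$ such that, for all $u\in\RR^{n\times n}$,
$$
\mathrm{Var}(u\bullet M)\ge\frac1{800\log^2(2n)}\ \min_{a,b\in\RR^n}\sum_{i,j}Z_{ij}(u_{ij}-a_i-b_j)^2.
$$
\end{theorem}

For uniform $Z$ and uniform $M$, the variance equals $n/(n-1)$ times this minimum. That is Hoeffding's formula \cite{hoeffding}, which corresponds to the eigenvalue $1/(n-1)$ used in \cite{cbl,lpt}.

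\medskip
\bp
Draw a permutation matrix $M^0$ of mean $Z$, by Birkhoff's theorem. Condition on it, and relabel the columns so that $M^0=I$. The off-diagonal entries of $Z$ form a circulation on $[n]$, whose packings we view as permutation matrices. Theorem \ref{thm:cycle} gives weights with $\sum_Pw_P(P-I)=Z-I$. Let $\Ecal$ be the minimum in the statement. The function $f_{ij}=u_{ij}-u_{ii}$ satisfies $\Ecal\le\Ecal_Z(f)$, so
\begin{equation}\label{eq:perm}
\sum_Pw_P\big(u\bullet(P-I)\big)^2\ge\frac{\Ecal}{4\log n}.
\end{equation}

Let $\tau=\log(2n)>1$. Independently for each $P$, take $N_P$ copies of $P$, where $N_P$ is Poisson of mean $\tau w_P$. The \emph{load} of $i$ is the number of copies that move $i$. It is Poisson of mean at most $\tau$, so it exceeds $3\tau$ with probability at most $e^{(e-1)\tau-3\tau}\le1/(2n)$. Let $\mathcal G$ be the event that all loads are at most $4\tau$. Then $\EE[N_P\one_{\mathcal G}]=\tau w_Pp_P$, where $p_P\ge1/2$ is the probability that $\mathcal G$ holds after one more copy of $P$ is added.

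On $\mathcal G$, keep each copy independently with probability $1/2$, and let $W$ be the sum of $P-I$ over the kept copies. Off $\mathcal G$, let $W=0$. Set
$$
Y=I+\frac1{5\tau}\Big(W+\frac\tau2\sum_Pw_P(1-p_P)(P-I)\Big).
$$
The diagonal entries of $Y$ are at least $1-(4\tau+\tau/4)/(5\tau)>0$, so $Y$ is doubly stochastic. Its mean is $I+(Z-I)/10$. The fair coins alone give
$$
\EE\,\mathrm{Var}\big(u\bullet Y\mid(N_P)_P\big)=\frac1{100\tau}\sum_Pw_Pp_P\big(u\bullet(P-I)\big)^2\ge\frac{\Ecal}{800\,\tau\log n},
$$
by (\ref{eq:perm}). Finally, draw a permutation matrix $M$ with conditional mean $Y$. Then $\EE M=\EE[M^0+(Z-M^0)/10]=Z$, and the law of total variance gives the bound.
\ep

\section{Conclusion}

The worst-case price of observing only the total throughput has exponent $1$ under full interference, $3/2$ for pairwise interference, and $2$ for cumulative interference. Full interference is the usual test case for spectrum bandits, but in this respect it is atypical: with enough channels, almost every conflict graph has exponent $3/2$.

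A factor $\log m$ separates the two bounds in Theorem \ref{thm:full}. We do not know whether the logarithm in Theorem \ref{thm:cycle} is necessary. Removing it would close the gap for $c=n$. Our regret bounds are asymptotic in $T$, and \textsc{Verify} enumerates the allocations, so finite-time and efficient versions also remain open.

\appendix

\section{Proofs of Lemmas \ref{lem:semi} and \ref{lem:policy}}

\noindent{\bf Proof of Lemma \ref{lem:semi}.}
Take a design that satisfies (\ref{eq:gl}) and has cost at most $C(\theta)+1$. For $e=(i,j)\notin\Ms$, let $Q^e$ consist of $e$ and the pairs of $\Ms$ that do not conflict with $e$. Its gap is at most $1+m_j$, where $m_j$ is the number of links that use channel $j$ in $\Ms$. Add weight $1$ to each $Q^e$, at a total cost of at most $n(c+m)$. The resulting design $x$ satisfies (\ref{eq:gl}), and $z_e\ge1$ for all $e\notin\Ms$.

Fix $M$, let $R=\sum_{e\in M\setminus\Ms}1/z_e$, and suppose that $R>4\delta^{-2}(\Delta^M)^2$. Put $u_e=\delta/(2z_e\sqrt R)$ on $M\setminus\Ms$, and $u_e=0$ elsewhere. Then $\sum_ez_eu_e^2=\delta^2/4$, so $u_e\le\delta/2$ for all $e$. Also $\sum_eu_e=\delta\sqrt R/2>\Delta^M$. Hence $\lambda=\theta+u$ belongs to $B_M(\theta)$. Since
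$$
\kl(\theta_e,\lambda_e)\le\frac{u_e^2}{\lambda_e(1-\lambda_e)}\le\frac{4u_e^2}{\delta},
$$
the left side of (\ref{eq:gl}) is at most $\delta<1$, a contradiction. So $4\delta^{-2}x$ is a semi-bandit design.

If $\Delta^M=\Delta_{\min}<\delta$, then $M$ is not a subset of $\Ms$. For $e\in M\setminus\Ms$, (\ref{eq:S}) gives $z_e\ge\Delta_{\min}^{-2}$. The cost is at least $z_e\Delta_{\min}\ge1/\Delta_{\min}$.
\ep

\noindent{\bf Proof of Lemma \ref{lem:policy}.}
Implied constants may depend on $\Mcal$ and on the parameter. Condition on line 1 of phase $k$. The design $y_Q=(\hat\Delta^Q)^{-2}$ is feasible in line 2, with estimated cost at most $k|\Mcal|$. So the chosen design has $\sum_Qy_Q\le k^2|\Mcal|$.

By (\ref{eq:B}), the linear functional $\big(\sqrt{y_Q}\,u\bullet(Q-\hat M)\big)_Q\mapsto u\bullet(M-\hat M)$ is well defined and has norm at most $\hat\Delta^M$. Hence the vector $\alpha$ in line 4 exists, and $\|\alpha\|_2\le\hat\Delta^M$. The estimate $\tilde\Delta^M$ has mean $\theta\bullet(\hat M-M)$. It is a linear combination of independent Bernoulli variables, whose squared coefficients sum to at most $2m\|\alpha\|_2^2/(4mL)$. By Hoeffding's inequality, a deviation of $b\hat\Delta^M$ in a given direction has probability at most $e^{-4b^2L}$.

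Consider any parameter. If $\hat M$ is sub-optimal, some $\tilde\Delta^M$ has negative mean, so the test in line 5 is passed with probability at most $e^{-L}$. A run of UCB1 has regret $O(L)$ \cite{auer}. Phase $k$ therefore has regret $O(k^22^k)$. A phase $k\ge2$ starts by time $T$ only if $2^{k-1}\le\log T$. Hence the policy is uniformly good.

Now let the optimum be unique, and fix $0<\eta\le1/3$. Except with probability $e^{-\Omega(k)}$, we have $\hat M=\Ms$ and $|\hat\Delta^M-\Delta^M|\le\eta\Delta^M$ for all $M\ne\Ms$. The exceptional event contributes $o(L)$ to the regret. Outside it, the true cost of $y$ is at most $(1+\eta)(1-\eta)^{-3}V(\theta)$. A failed test then requires a deviation of at least $\hat\Delta^M/4$ for some $M$, which has probability at most $|\Mcal|e^{-L/4}$. So phase $k$ has regret at most
$$
\big(4m(1+\eta)(1-\eta)^{-3}V(\theta)+o(1)\big)\,2^k.
$$
The sum of $2^k$ over $2^{k-1}\le\log T$ is at most $4\log T$. Let $\eta\to0$.
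\ep

\section{Proof of the Upper Bound in Theorem \ref{thm:full}}

Let $x$ be a semi-bandit design of cost $S$. By Lemmas \ref{lem:semi} and \ref{lem:policy}, and since $m\le c$, it suffices to prove
\begin{equation}\label{eq:goal}
V(\theta)\le K\big(S\log m+\delta^{-2}nc\big).
\end{equation}
Allocations are the matchings of a complete bipartite graph, so by symmetry we may assume $m=n\le c$. Call an allocation \emph{full} if it serves all links. Every allocation extends to a full one. In particular $\Ms$ is full, and we relabel so that $\Ms=\{(i,i):i\in[m]\}$. Extending an allocation lowers its gap and can only raise the marginals $z_e$. So we may assume that $x$ is supported on full allocations.

\step1
We encode exchanges by a digraph on $\{0,1,\dots,m\}$. A pair $(i,j)\notin\Ms$ is a \emph{real} arc, from $i$ to $j$ if $j\le m$, and from $i$ to $0$ if $j>m$. If $c>m$, we also add a \emph{dummy} arc $d_i$ from $0$ to each $i\in[m]$. A packing $P$ defines a full allocation $M_P$, in which each link on $P$ moves to the channel of its outgoing arc.

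For $u\in\RR^{\Xcal}$, let $f^u$ equal $u_{ij}-u_{ii}$ on the real arc $(i,j)$, and $0$ on dummy arcs. Then $f^u(P)=u\bullet(M_P-\Ms)$. Define arc lengths $g=-f^\theta$. Every cycle $\sigma$ has length $g(\sigma)=\Delta^{M_\sigma}>0$.

If $M$ is full, the arcs of $M\setminus\Ms$ form cycles and paths ending at $0$, which are vertex-disjoint outside $0$. Close each path with a dummy arc. We obtain cycles $\sigma$ such that
\begin{equation}\label{eq:add}
M-\Ms=\sum_\sigma(M_\sigma-\Ms),\qquad\Delta^M=\sum_\sigma g(\sigma).
\end{equation}
Decomposing every allocation of the design in this way gives a circulation $z=\sum_\sigma x_\sigma\one_\sigma$. It agrees with the marginals of $x$ on real arcs, and $g\bullet z\le S$.

Put $r_e=1/z_e$ on real arcs and $r_e=0$ on dummy arcs. By (\ref{eq:S}), $r(\sigma)\le g(\sigma)^2$ for every cycle. A closed walk splits into cycles, all of positive length, so
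\begin{equation}\label{eq:walk}
r(\omega)\le g(\omega)^2\quad\text{for every closed walk }\omega,
\end{equation}
where arcs are counted with multiplicity.

\step2
This step is needed only if $c>m$. Let $\sigma_i$ be a shortest cycle through $d_i$, and let $p_i>0$ be its length. We show that
\begin{equation}\label{eq:dummy}
\sum_{i=1}^m\frac1{p_i}\le8S(1+\log m).
\end{equation}
Note that $p_i$ is the distance from $i$ to $0$, and set $p_0=0$. The reduced lengths $\bar g_e=g_e+p_{e^+}-p_{e^-}$ are non-negative, and they give closed walks the same length as $g$ does. We have $\bar g_{d_i}=p_i$. Each $i\ge1$ has a path of reduced length zero to $0$. Let $e_i$ be its first arc, which is real.

Fix $b>0$, and let $F=\{e_i:p_i\le b\}$. We claim that $r(\sigma\cap F)\le8b\,g(\sigma)$ for every cycle $\sigma$. If $g(\sigma)\le b$, this follows from (\ref{eq:walk}). Otherwise, traverse $\sigma$ once. Group the arcs of $\sigma\cap F$ by the value of $\lfloor d/b\rfloor$, where $d$ is the reduced length travelled before the arc. There are at most $1+g(\sigma)/b\le2g(\sigma)/b$ groups. Each group lies on a walk of reduced length at most $b$ that starts with some $e_i\in F$. Prepend $d_i$, and append a path of reduced length zero to $0$. The result is a closed walk of length at most $2b$. By (\ref{eq:walk}), the group contributes at most $4b^2$, which proves the claim.

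It follows that $|F|=\sum_\sigma x_\sigma\,r(\sigma\cap F)\le8bS$. Hence the $k$-th smallest of the $p_i$ is at least $k/(8S)$, and (\ref{eq:dummy}) follows.

\step3
Let $w$ be the decomposition of $z$ from Theorem \ref{thm:cycle}. Let $y$ be the sum of the following three designs.
\begin{itemize}
\item[(a)] Weight $4\log(m+1)\,w_P$ on each $M_P$. The cost is $4\log(m+1)\,g\bullet z\le4S\log(m+1)$.
\item[(b)] If $c>m$, weight $p_i^{-2}$ on each $M_{\sigma_i}$. The cost is bounded by (\ref{eq:dummy}).
\item[(c)] For each $e\in\Xcal$, weight $2\delta^{-2}$ on both $Q^e$ and $Q^e\setminus\{e\}$. Here $Q^e$ is as in the proof of Lemma \ref{lem:semi}, $Q^e=\Ms$ for $e\in\Ms$, and weight on $\Ms$ is ignored. These gaps are at most $2$, so the cost is at most $8\delta^{-2}nc$.
\end{itemize}

Suppose that $\|u\|_y\le1$. By (a) and Theorem \ref{thm:cycle}, there is a function $f$ with the same cycle sums as $f^u$ such that $\sum_ez_ef_e^2\le1$. By the Cauchy--Schwarz inequality, the real arcs of any cycle $\sigma$ contribute at most $\sqrt{r(\sigma)}\le g(\sigma)$ to $|f(\sigma)|$. If $c>m$, then (b) gives $|f(\sigma_i)|\le p_i$, and hence $|f_{d_i}|\le2p_i$. A cycle contains at most one dummy arc, and if it contains $d_i$ its length is at least $p_i$. Therefore $|f^u(\sigma)|\le3g(\sigma)$ for all cycles. By (\ref{eq:add}),
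$$
|u\bullet(M-\Ms)|\le3\Delta^M
$$
for every full allocation $M$.

By (c), $|u_e|\le\delta\le\theta_e$ for all $e$. Removing a pair $e$ from an allocation raises its gap by $\theta_e$, so the last display extends to all allocations. Thus $9y$ is a bandit design, and (\ref{eq:goal}) follows.
\ep

\section{Proofs of the Upper Bounds in Theorems \ref{thm:graph} and \ref{thm:hyper}}\label{app:graph}

Let $x$ be a semi-bandit design of cost $S$. Define
$$
\Delta_e=\min\{\Delta^M:M_e\ne\Ms_e\},\qquad H_0=\sum_{e\notin\Ms}\frac1{\Delta_e},\qquad H_1=\sum_{e\in\Ms}\frac1{\Delta_e}.
$$

\step1
We show that $V(\theta)\le8(H_0+H_1)$. The Kiefer--Wolfowitz theorem \cite{kiefer} states that a finite set $A$ of vectors spanning a space of dimension $d$ carries weights $\nu\ge0$ of total $d$ such that $(u\bullet a)^2\le\sum_{a'\in A}\nu_{a'}(u\bullet a')^2$ for all $a\in A$ and all $u$.

For each integer $k$, apply this to $\{M-\Ms:2^{k-1}<\Delta^M\le2^k\}$, and multiply the weights by $4^{1-k}$. Together these weights form a bandit design. The $k$-th set is supported on $\{e:\Delta_e\le2^k\}$, so the cost is at most
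$$
\sum_k4\cdot2^{-k}\,|\{e:\Delta_e\le2^k\}|\le8(H_0+H_1).
$$

\step2
By (\ref{eq:S}), $z_e\ge\Delta_e^{-2}$ for $e\notin\Ms$. The Cauchy--Schwarz inequality and (\ref{eq:S}) then give
$$
H_0\le\sum_{e\notin\Ms}\sqrt{z_e}=\sum_Qx_Q\sum_{e\in Q\setminus\Ms}z_e^{-1/2}\le\sqrt m\sum_Qx_Q\Delta^Q=\sqrt m\,S.
$$

\step3
Here we use that conflicts are pairwise. We claim that for $0<b<\delta$,
\begin{equation}\label{eq:hall}
\delta\,|\{e\in\Ms:\Delta_e\le b\}|\le|\{e\notin\Ms:\Delta_e\le b\}|.
\end{equation}
For $A\subseteq\Xcal\setminus\Ms$, let $N(A)$ be the set of pairs of $\Ms$ that conflict with some pair of $A$. If $A$ is an allocation, so is $A\cup(\Ms\setminus N(A))$. The optimality of $\Ms$ then gives $\theta(N(A))\ge\theta(A)$.

Let $M_1,\dots,M_q$ be the allocations with gap in $(0,b]$. Put $A_k=M_k\setminus\Ms$ and $U_k=A_1\cup\dots\cup A_k$, with $U_0=\emptyset$. No pair can be added to $M_k$, since this would gain at least $\delta>b$. Hence $\Ms\setminus M_k=N(A_k)$, and $\theta(N(A_k))\le\theta(A_k)+b$. The two sets in (\ref{eq:hall}) are therefore $N(U_q)$ and $U_q$.

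If $U_k=U_{k-1}$, then $N(U_k)=N(U_{k-1})$. Otherwise,
\begin{align*}
\theta\big(N(U_k)\setminus N(U_{k-1})\big)&\le\theta(N(A_k))-\theta(N(A_k\cap U_{k-1}))\\
&\le b+\theta(A_k\setminus U_{k-1})\le|U_k\setminus U_{k-1}|,
\end{align*}
because $b<\delta$ and $\theta\le1-\delta$. Summing over $k$ and using $\theta\ge\delta$ proves (\ref{eq:hall}). Consequently,
$$
H_1=\int_0^\infty|\{e\in\Ms:\Delta_e\le b\}|\,\frac{db}{b^2}\le\frac{H_0+m}\delta.
$$
The three steps give $V(\theta)\le K\delta^{-1}(\sqrt m\,S+m)$. Lemmas \ref{lem:semi} and \ref{lem:policy} complete the proof of Theorem \ref{thm:graph}.

For a general family, Lemma \ref{lem:policy} and Steps 1 and 2 are unchanged. Lemma \ref{lem:semi} holds with $mnc$ in place of $n(c+m)$, by taking $Q^e=\{e\}$. For $\Delta_{\min}<\delta$, its second assertion gives $H_1\le m/\Delta_{\min}\le mS$. So $V(\theta)\le16mS$, which proves the upper bound in Theorem \ref{thm:hyper}.
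\ep

\section{Proofs of the Lower Bounds}

In each construction, $\Mcal$ is fixed and $\epsilon\to0$. Implied constants may depend on $\Mcal$. Every sub-optimal allocation will be of one of two kinds. A \emph{near} allocation has $m$ pairs, all of mean $1/2+O(\epsilon)$, and gap $\Theta(\epsilon)$. A \emph{far} allocation has gap at least $1/8$. We use three facts.

\emph{Upper bounds on $C$.} If $\lambda\in B_M(\theta)$ and $Q\supseteq M\setminus\Ms$, the inequalities of Pinsker and Cauchy--Schwarz give
\begin{equation}\label{eq:pinsker}
\kl^Q(\theta,\lambda)\ge\frac{2(\Delta^M)^2}{|M\setminus\Ms|}.
\end{equation}
So weight $32m$ on each far allocation $M$ ensures (\ref{eq:gl}) on $B_M(\theta)$, at total cost $O(1)$.

\emph{Lower bounds on $\Cb$.} Let $T_Q$ be the number of plays of $Q$ up to time $T$. If $\Ms$ is sub-optimal under $\lambda$, the standard change of measure \cite{gl,gms} shows that every uniformly good policy with bandit feedback satisfies
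$$
\liminf_{T\to\infty}\frac1{\log T}\sum_Q\EE_\theta[T_Q]\,\kl_2^Q(\theta,\lambda)\ge1.
$$
Summing over $\ell$ such parameters $\lambda^1,\dots,\lambda^\ell$ gives
\begin{equation}\label{eq:dual}
\sum_{i}\kl_2^Q(\theta,\lambda^i)\le\beta\Delta^Q\quad\forall Q\in\Mcal\qquad\Longrightarrow\qquad\Cb(\theta)\ge\ell/\beta.
\end{equation}
If all $\lambda^i$ lie in $B(\theta)$, the same bound holds for $C_2(\theta)$, by summing its constraints.

\emph{Divergences of sums.} Let $\lambda-\theta=O(\epsilon)$. For far $Q$, $\kl_2^Q\le\kl^Q=O(\epsilon^2)$. For near $Q$,
\begin{equation}\label{eq:local}
\kl_2^Q(\theta,\lambda)=\frac2m\big(Q\bullet(\lambda-\theta)\big)^2+O(\epsilon^3).
\end{equation}
Indeed, each point probability of the sum is a symmetric polynomial in the $m$ means, and is positive at $(1/2,\dots,1/2)$. To first order, it therefore depends only on the average of the means. The Fisher information of $\mathrm{Bin}(m,p)$ at $p=1/2$ is $4m$, and a Taylor expansion gives (\ref{eq:local}).

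\medskip
\noindent{\bf Proof of the lower bound in Theorem \ref{thm:full}.}
Let $\theta_{ii}=1/2$ for $i\le m$, and $\theta_{12}=\theta_{21}=1/2-\epsilon$. All other means are $1/4$. The only near allocation swaps the channels of links $1$ and $2$, and has gap $2\epsilon$. By (\ref{eq:pinsker}), weight $1/(4\epsilon^2)$ on it suffices, so $C(\theta)\le1/(2\epsilon)+O(1)$.

Let $\lambda\in B(\theta)$ raise both $\theta_{12}$ and $\theta_{21}$ by $\epsilon+\epsilon^2$. By (\ref{eq:local}), (\ref{eq:dual}) applies with $\ell=1$ and $\beta=4\epsilon/m+O(\epsilon^2)$. Hence $\rho(\Mcal)\ge m/2$.
\ep

\noindent{\bf Proof of Theorem \ref{thm:tree}.}
Here $m=n$. Let $\Tcal$ be the displacement tree. Give each link a \emph{home} channel, on which its mean is $1/2$. The home of the root is channel $n+1$. The home of a child of link $i$ is channel $i$. The home of a link $i\notin\Tcal$ is channel $i$. For $i\in\Tcal$, set
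$$
\theta_{ii}=\begin{cases}1/2+(t-1-\sqrt t)\,\epsilon&\text{if $i$ is the root,}\\ 1/2-\epsilon&\text{otherwise.}\end{cases}
$$
All other means are $1/4$. For small $\epsilon$, an allocation is far if it leaves a link silent or uses a pair of mean $1/4$.

Every remaining allocation has the form $M_J$ with $J\subseteq\Tcal$, where each $i\in J$ uses channel $i$ and the other links stay at home. Siblings are non-adjacent, so $M_J$ is feasible exactly when $J$ contains the children of all its members. In particular, $J$ contains the root only if $J=\Tcal$. The gap of $M_J$ is $|J|\epsilon$ for $J\ne\Tcal$, and $\sqrt t\,\epsilon$ for $J=\Tcal$. Thus $\Ms=M_\emptyset$.

Apply (\ref{eq:pinsker}) with $Q=M_\Tcal$. Its right side is at least $2\epsilon^2$ for every near allocation. So weight $1/(2\epsilon^2)$ on $M_\Tcal$ suffices for all of them, and
$$
C(\theta)\le\frac{\sqrt t}{2\epsilon}+O(1).
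$$

Let $o$ be the root. For each leaf $i$, let $\lambda^i$ raise $\theta_{ii}$ by $\epsilon+\epsilon^2$ and lower $\theta_{oo}$ by the same amount. Then $\lambda^i\in B_{M_{\{i\}}}(\theta)$. The two changes cancel in the mean reward of $M_\Tcal$. By (\ref{eq:local}),
$$
\sum_i\kl_2^{M_\Tcal}(\theta,\lambda^i)=O(\epsilon^3),\qquad\sum_i\kl_2^{M_J}(\theta,\lambda^i)\le\frac{2|J|\epsilon^2}n+O(\epsilon^3)\quad(J\ne\emptyset,\Tcal).
$$
The divergences vanish for $\Ms$. Hence (\ref{eq:dual}) applies with $\beta=2\epsilon/n+O(\epsilon^2)$, and $\Cb(\theta)\ge(1-o(1))\,n\ell/(2\epsilon)$. Dividing by the bound on $C(\theta)$ gives the result.
\ep

\noindent{\bf Proof of the lower bound in Theorem \ref{thm:hyper}.}
Take one channel and links $0,\dots,m$. A set of links is feasible unless it contains all of $0,\dots,m-1$. Let $\theta_0=1/2$, $\theta_m=1/2-\epsilon$, and $\theta_i=1/2+\epsilon$ for $0<i<m$. Then $\Ms$ omits only link $0$. The near allocations are $Q_1,\dots,Q_{m-1}$, where $Q_i$ omits only link $i$. Each has gap $\epsilon$, and $Q_i\setminus\Ms=\{0\}$. By (\ref{eq:pinsker}), weight $1/(2\epsilon^2)$ on $Q_1$ suffices for all of them, so $C(\theta)\le1/(2\epsilon)+O(1)$.

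For $0<i<m$, let $\lambda^i$ exchange $\theta_i$ and $\theta_m$. Under $\lambda^i$, the allocation $Q_i$ is better than $\Ms$. The law of the total reward is unchanged for $\Ms$ and for every $Q_j$ with $j\ne i$. For $Q_i$, the divergence is $8\epsilon^2/m+O(\epsilon^3)$. Hence (\ref{eq:dual}) applies with $\ell=m-1$ and $\beta=8\epsilon/m+O(\epsilon^2)$, and $\rho(\Mcal)\ge m(m-1)/4$.
\ep

\end{document}
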